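# High dimensional Bernstein-von Mises under shrinkage: a sharp threshold for squared error loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Gaussian location model of growing dimension $p$, take an i.i.d. Gaussian prior whose shrinkage factor has a limit in $(0,1)$. The posterior and frequentist laws of the squared error of the posterior mean then fail to merge. We find how much the prior must be changed to make them merge. The new prior may depend on the sample size, and merging is in probability for a parameter drawn from that prior. (i) No change of relative entropy $O(\sqrt p)$ succeeds. (ii) A suitable change of any larger order succeeds, while preserving to first order the bias and the minimaxity of the Gaussian posterior mean. (iii) For Freedman's priors with polynomially decaying variances in white noise, the corresponding threshold is $O(1)$.

*Keywords and phrases:* Gaussian sequence, squared error loss, posterior distribution, relative entropy, random code.

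*AMS subject classifications:* Primary 62E20; secondary 62F15.

Let $\hat\theta$ be a posterior mean based on data $Y$, and let $T=\|\theta-\hat\theta\|^2$. A Bayesian describes the accuracy of $\hat\theta$ by the law $\mathcal L(T|Y)$, and a frequentist by $\mathcal L(T|\theta)$. A Bernstein-von Mises theorem for squared error says that the two descriptions agree in the limit.

Cox [5] and Freedman [6] showed that agreement fails for natural Gaussian priors in infinite dimensions. Johnstone [7] reduced the phenomenon to a location model of growing dimension, in which $\hat\theta=w_nY$. There the theorem holds if $w_n\to1$ and fails if $w_n\to w<1$. The cause is bias: the squared bias varies with $\theta$ on the same scale as the fluctuations of $T$.

This suggests that the theorem must fail whenever bias makes up a fixed fraction of the error. We show that this is correct for all priors within relative entropy $O(\sqrt p)$ of the Gaussian one, and incorrect in every larger neighborhood. In particular, an asymptotically minimax shrinkage estimator can be the posterior mean for a prior that obeys the theorem.

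## 1. Growing Gaussian location model with a general prior

Taking the noise level $\sigma_n$ as the unit of measurement, we consider

$$
\begin{aligned}
&(\mathbf D)\quad\text{Data:}&& Y_k=\theta_k+\epsilon_k,\qquad \epsilon_k\overset{\rm iid}{\sim}N(0,1),\quad k\le p=p(n),\\
&(\mathbf P)\quad\text{Prior:}&& \theta\sim\Pi=\Pi_n .
\end{aligned}
$$

Here $p\to\infty$, except in Section 4, where $p=\infty$. The discrepancy between the two laws of $T$ is

$$
\Delta_n(\Pi)=E\sup_t\big|P(T\le t\,|\,Y)-P(T\le t\,|\,\theta)\big| ,
$$

with expectation under (D) and (P). Thus, as in [6, 7], the prior also specifies which values of $\theta$ are typical. We say that *the theorem holds* if $\Delta_n(\Pi_n)\to0$. This is a statement in probability, and no uniformity in $\theta$ is claimed.

The reference prior is $\gamma=\gamma_n=\bigotimes_kN(0,\tau_k^2)$, with shrinkage factors $w_k=\tau_k^2/(1+\tau_k^2)$. We write $wY=(w_kY_k)$ and $T^\gamma=\|\theta-wY\|^2$. The *symmetric model* of [7] has $\tau_k=\tau_n$ and $w_k=w_n$ for all $k$. Put

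$$
C_n=\sum w_k,\qquad D_n=2\sum w_k^2,\qquad F_n=2\sum w_k^2(1-w_k)^2 .
$$

Under $\gamma$, the loss $T^\gamma$ is independent of $Y$ and has mean $C_n$ and variance $D_n$. It decomposes as

$$
T^\gamma=C_n+V_1+A_1,\qquad A_1=\sum w_k(1-w_k)(\theta_k^2/\tau_k^2-1),\qquad E[V_1|\theta]=0. \tag{1}
$$

The term $A_1$ is what Johnstone calls the wobble. Still under $\gamma$,

$$
\operatorname{Var}A_1=F_n,\qquad \operatorname{Var}V_1=D_n-F_n,\qquad E[V_1|Y]=-E[A_1|Y]. \tag{2}
$$

Taking the conditional expectation given $Y$ multiplies the variance of the $k$th term of $A_1$ by $w_k^2$.

For a general prior, write

$$
u=\theta-\hat\theta,\qquad g=\hat\theta-wY,\qquad \Sigma=\operatorname{Cov}(\theta|Y).
$$

Let $\kappa(y)$ be the relative entropy of the posterior under $\Pi$ with respect to the posterior under $\gamma$, and put $\Lambda=4\kappa(Y)+2$.

**Lemma 1.** *We have $E\Lambda\le4\,\mathrm{KL}(\Pi\|\gamma)+2$, and*

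$$
\|g\|^2\le\Lambda,\qquad \|\Sigma\|_{\rm op}\le\Lambda,\qquad E\big[|T-T^\gamma|\,\big|\,Y\big]\le3\Lambda .
$$

*Proof.* The first claim follows from the chain rule for relative entropy. For a unit vector $e$, the variable $Z=\langle e,\theta-wY\rangle$ is centered normal with variance at most one under the Gaussian posterior. The entropy inequality gives $E[Z^2/4\,|\,Y]\le\kappa(Y)+\log\sqrt2$, which bounds both $g$ and $\Sigma$. Finally, $T^\gamma-T=2\langle u,g\rangle+\|g\|^2$ and $E[\langle u,g\rangle^2|Y]=g^T\Sigma g$. □

**Remark.** We shall use a conditional central limit theorem. Suppose that the prior makes blocks $\theta_i$ independent, with corresponding data $Y_i$. Call a sum $\sum_ix_i(\theta_i,Y_i)$ *additive* if its terms are centered, $\sum Ex_i^2=O(1)$ and $\sum Ex_i^4\to0$. Let $W$ be a vector of additive sums, and let $\mathcal F$ be generated by $\theta$ or by $Y$. Then $E[W|\mathcal F]$ is additive. If the covariance matrix of $W-E[W|\mathcal F]$ tends to $\Gamma$, then

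$$
\mathcal L\big(W-E[W|\mathcal F]\,\big|\,\mathcal F\big)\Rightarrow N(0,\Gamma)\quad\text{in probability.} \tag{3}
$$

Indeed, the terms are conditionally independent. The fourth moment condition shows that the conditional covariance concentrates at its mean, and that the conditional Lyapunov sum tends to zero in probability.

## 2. Failure up to relative entropy $\sqrt p$

The lower bound makes no assumption of independence, symmetry or smoothness on $\Pi_n$.

**Theorem 2.** *In the symmetric model, suppose that $w_n$ has a limit in $(0,1)$. If $\mathrm{KL}(\Pi_n\|\gamma_n)=O(\sqrt p)$, then $\liminf\Delta_n(\Pi_n)>0$.*

At this entropy, Lemma 1 allows $T-T^\gamma$ to be as large as the wobble. We show that a correlation between the loss and an observable statistic nevertheless survives. The next lemma explains why that is enough.

**Lemma 3.** *Let $U=T/s_n$ for constants $s_n>0$. Let $Q$ be a function of $Y$, and $\bar Q=E[Q|\theta]$. Suppose that $U-\bar Q=O_P(1)$ and that, for some constants $b\ne0$, $v\ge 0$ and all real $s,t$,*

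$$
E\big[e^{isU+it(Q-\bar Q)}\,\big|\,\theta\big]=E\big[e^{isU}\,\big|\,\theta\big]\,e^{bst-vt^2/2}+o_P(1). \tag{4}
$$

*Then $\liminf\Delta_n>0$.*

*Proof.* Suppose that $\Delta_n\to0$ along a subsequence. Put $a=E[e^{isU}|\theta]$ and $\hat a=E[e^{isU}|Y]$. Translate both conditional laws of $U$ by $-\bar Q$. Their Kolmogorov distance is unchanged, and the frequentist law becomes tight in probability. Hence $\hat a-a\to0$ in probability.

With $*$ denoting complex conjugation, conditioning on $Y$ gives

$$
E\big[(e^{isU}-\hat a)(\hat a^*)^2e^{isQ}\big]=0 .
$$

Replace $\hat a$ by $a$, condition on $\theta$, and apply (4) at $(s,s)$ and $(0,s)$. With $z=E[e^{is(U-\bar Q)}|\theta]$, the result is

$$
(e^{bs^2}-1)\,e^{-vs^2/2}\,E\big[|z|^2z^*\big]\to0 .
$$

By tightness there is $s\neq0$ with $\limsup E|z-1|\le1/6$. Since $\big||z|^2z^*-1\big|\le3|z-1|$, this is a contradiction. □

In the rest of this section, write $w=w_n$ and $\tau=\tau_n$. Consider first priors satisfying

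$$
d\Pi/d\gamma\le e^K,\qquad 1\le K=O(\sqrt p). \tag{5}
$$

Let $h$ be the ratio of the marginal densities of the data under $\Pi$ and $\gamma$. Then $\kappa\le K-\log h$, and $P(h<e^{-z})\le e^{-z}$. Together with chi-square tail bounds, this gives

$$
E\Lambda^2=O(p),\qquad \|\theta\|^2/p-\tau^2\to0\quad\text{in }L^2. \tag{6}
$$

For fixed $n$, Jensen's inequality bounds $-\log h$ by a quadratic in $y$. Posterior moments, and hence all derivatives of $\log h$, therefore grow at most polynomially. This justifies the integrations by parts below.

**Lemma 4.** *Under* (5), $E\|\Sigma-wI\|_{\rm HS}^2=o(p)$.

*Proof.* Let $P_t$ be the Ornstein-Uhlenbeck semigroup for the standard Gaussian measure $\gamma_0$, with generator $\mathsf L=\Delta-x\cdot\nabla$. We use the following case of a theorem of Liskevich and Perelmuter [10]. For $1<q\le2$, $P_t$ extends to a holomorphic semigroup of contractions on $L^q(\gamma_0)$ in the sector $|\arg z|<\arcsin(2\sqrt{q-1}/q)$. Cauchy's estimate then gives

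$$
\|\mathsf LP_tf\|_q\le\frac{\|f\|_q}{t\sqrt{q-1}} . \tag{7}
$$

Let $f$ be the density of $\theta/\tau$ with respect to $\gamma_0$, and define $t$ by $e^{-2t}=w$. As a function of $x=\sqrt{1-w}\,y$, the ratio $h$ equals $P_tf$. Put $S=\mathsf Lh/h$. For $q=1+1/K$, (5) gives $\|f\|_q^q\le e$. Thus (7) yields

$$
E|S|=\|\mathsf Lh\|_1=O(\sqrt K)=O(p^{1/4}).
$$

Also, $S$ is the score with respect to $t$ of the law of $e^{-t}\theta/\tau+(1-e^{-2t})^{1/2}\epsilon$. Therefore

$$
S=E\big[\tau^2(\|\epsilon\|^2-p)-\langle\theta,\epsilon\rangle\,\big|\,Y\big],
$$

and $ES^4=O(p^2)$ by (6). Hölder's inequality gives $ES^2\le(E|S|)^{2/3}(ES^4)^{1/3}=O(p^{5/6})$.

Put $\psi=\log h$, so that $\mathsf L\psi=S-\|\nabla\psi\|^2$. Bochner's identity [1] reads

$$
\|\nabla^2\psi\|_{\rm HS}^2+\|\nabla\psi\|^2=\tfrac12\mathsf L\|\nabla\psi\|^2-\langle\nabla\psi,\nabla\mathsf L\psi\rangle .
$$

Integrating by parts against $h\,d\gamma_0$, we obtain

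$$
E\|\nabla^2\psi\|_{\rm HS}^2\le ES^2-\tfrac12E\big[S\|\nabla\psi\|^2\big].
$$

Differentiation of the marginal density shows that $g=\sqrt{1-w}\,\nabla\psi$ and $\Sigma-wI=(1-w)\nabla^2\psi$. By Lemma 1, (6) and Cauchy-Schwarz, the right side above is $O(p^{11/12})$. □

*Proof of Theorem 2.* We apply Lemma 3 with

$$
U=T/\sqrt p,\qquad Q=\{w^2p+(1-w)^2(\|Y\|^2-p)\}/\sqrt p .
$$

Thus $\sqrt p\,Q$ is the unbiased risk estimate for $wY$, and $\sqrt p\,\bar Q=E[T^\gamma|\theta]$. We have $\operatorname{Var}(T^\gamma|\theta)\le2p+4\|\theta\|^2$, and the entropy inequality gives $E\|\theta\|^2=O(p)$. With Lemma 1, this shows that $E|U-\bar Q|=O(1)$. It remains to prove (4).

*Step 1: priors satisfying* (5). Define $\mathcal D=(1-w)^2p^{-1/2}(Y+\theta)\cdot\nabla_y$. Gaussian integration by parts gives

$$
E[(Q-\bar Q)k\,|\,\theta]=E[\mathcal Dk\,|\,\theta] \tag{8}
$$

for smooth $k$ with polynomially bounded derivatives. By (6), $\mathcal DQ$ converges in $L^1$ to $v=\lim2(1-w)^4(1+2\tau^2)$.

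Since $\nabla_yT=-2\Sigma u$ and $Y+\theta=(1+w)Y+g+u$,

$$
\mathcal DU=-\frac{2(1-w)^2}{p}\Big\{(1+w)\,u^T\Sigma Y+u^T\Sigma g+u^T(\Sigma-wI)u+wT\Big\}.
$$

The first three terms in braces are $o(p)$ in $L^1$. To see this, note that $\langle\theta,Y\rangle$ differs from a function of $Y$ by $\|\epsilon\|^2-p+\langle\theta,\epsilon\rangle$. Hence

$$
E\,Y^T\Sigma Y=E\operatorname{Var}(\langle\theta,Y\rangle|Y)\le2p+E\|\theta\|^2=O(p).
$$

Given $Y$, the absolute values of $u^T\Sigma Y$, $u^T\Sigma g$ and $u^T(\Sigma-wI)u$ have means at most

$$
\|\Sigma\|_{\rm op}(Y^T\Sigma Y)^{1/2},\qquad\|\Sigma\|_{\rm op}\Lambda,\qquad\|\Sigma-wI\|_{\rm HS}\|\Sigma\|_{\rm HS}.
$$

Lemma 4 gives $E\|\Sigma\|_{\rm op}^2=o(p)$ and $E\|\Sigma\|_{\rm HS}^2=O(p)$, so each has expectation $o(p)$.

Moreover $T/p-w\to0$ in $L^1$, by (6) and $E|U-\bar Q|=O(1)$. Therefore $\mathcal DU\to-b$ in $L^1$, where $b=\lim2w^2(1-w)^2>0$.

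Let $\chi(s,t)$ be the left side of (4). By (8),

$$
|\partial_t\chi-(bs-vt)\chi|\le|s|\,E\big[|\mathcal DU+b|\,\big|\,\theta\big]+|t|\,E\big[|\mathcal DQ-v|\,\big|\,\theta\big].
$$

Integrating in $t$ proves (4).

*Step 2: the general case.* Let $K=1+\mathrm{KL}(\Pi\|\gamma)$ and fix $0<\eta<1/2$. The set $G=\{d\Pi/d\gamma\le e^{K/\eta}\}$ has $\Pi(G^c)\le\eta$, by Markov's inequality. The prior $\Pi'=\Pi(\cdot|G)$ satisfies a bound of the form (5). So its loss $T'$ satisfies (4) on $G$, with the same $b$ and $v$.

Put $\pi=P(G^c|Y)$. The two posterior means differ by $E[u1_G|Y]/(1-\pi)$, whose squared norm is at most $\Lambda\pi/(1-\pi)$. On $\{\pi\le1/2\}$ it follows that

$$
E\big[|T-T'|\,\big|\,Y\big]\le5\Lambda\sqrt\pi .
$$

Since $E\Lambda=O(\sqrt p)$ and $E\pi\le\eta$,

$$
\lim_{\eta\to0}\limsup_nE\min\{1,|T-T'|/\sqrt p\}=0 .
$$

Both conditional expectations in (4) have integrands that are bounded and Lipschitz in $U$. Letting $\eta\to0$ therefore proves (4) for $T$. □

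## 3. Merging beyond relative entropy $\sqrt p$

The construction allows unequal variances. Assume that all $\tau_k>0$ and that, for some fixed $c>0$,

$$
\#\{k\le p:\ c\le w_k\le1-c\}\ge cp . \tag{9}
$$

Then $C_n$, $D_n$ and $F_n$ are all of order $p$.

**Theorem 5.** *Assume* (9), *and let $K_n/\sqrt p\to\infty$. There are priors $\Pi_n$, with $|\log d\Pi_n/d\gamma_n|\le K_n$ for large $n$, and constants $c_n\sim C_n$, such that*

$$
\mathcal L\Big(\frac{T-c_n}{\sqrt{D_n}}\,\Big|\,Y\Big)\Rightarrow N(0,1),\qquad
\mathcal L\Big(\frac{T-c_n}{\sqrt{D_n}}\,\Big|\,\theta\Big)\Rightarrow N(0,1)
$$

*in probability. In particular $\Delta_n(\Pi_n)\to0$. In addition, $\sup_y\|\hat\theta(y)-wy\|^2=o(p)$.*

**Remark.** In the symmetric model with $\lim w_n\in(0,1)$, Theorems 2 and 5 give an exact criterion. *The theorem holds for some priors within relative entropy $K_n$ of $\gamma_n$ if and only if $K_n/\sqrt p\to\infty$.* For the priors constructed below, the squared bias at a typical $\theta$ is still asymptotic to $(1-w_n)C_n$.

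Here is the idea. Write the centered loss as $V+A$, as in (1). Concentrating the prior near $A=0$ removes the frequentist wobble, but the data can still predict $V$. Suppose that $E[V|Y]=E[H|Y]$ for some $H=H(\theta)$. Spreading out the prior distribution of $H$ then destroys the prediction. The two operations are compatible if $A$ and $H$ are uncorrelated.

For the Gaussian prior, (2) gives $H=-A$. We cancel this negative correlation with a few blocks of coordinates in which $H=2A$.

### *Reweighting a prior*

**Lemma 6.** *Let $\nu=\nu_n$ have independent blocks, loss $T^\nu$ and posterior covariance $\Sigma^\nu$. Suppose that for constants $c_n$ and $s_n>0$ the following hold under $\nu$.*

*(a) $T^\nu=c_n+s_n(V+A)+o_P(s_n)$, where $V$ and $A=A(\theta)$ are additive, $E[V|\theta]=0$, $\operatorname{Var}V\to1$ and $\liminf E\operatorname{Var}(A|Y)>0$.*

*(b) $\sup_y\|\Sigma^\nu(y)\|_{\rm op}=o(s_n)$.*

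*(c) For each $\eta>0$ there is an additive $H=H(\theta)$ with $\liminf\operatorname{Var}H>0$, $\operatorname{Cov}(A,H)\to0$ and $\limsup\|E[V-H|Y]\|_{L^2}\le\eta$.*

*Then for any $K_n\to\infty$ there are priors, with $|\log d\Pi_n/d\nu_n|\le K_n$ for large $n$, under which both conditional laws of $(T-c_n)/s_n$ converge weakly to $N(0,1)$ in probability.*

*Proof.* Let $d_{\rm BL}$ be the distance defined by 1-Lipschitz functions bounded by one. Let $\delta_n(\Pi)$ be the sum of the expected distances of the two conditional laws from $N(0,1)$. It suffices to show that its infimum $\delta_n^*$ over the permitted priors tends to zero.

Choose $c_0>0$ such that $E\operatorname{Var}(A|Y)\ge c_0\operatorname{Var}A$ for large $n$. Fix $\eta$ and a corresponding $H$, and set $W=(V,A,H)$ and $Z=E_\nu[W|Y]$. Pass to a subsequence on which $\delta_n^*$ tends to its upper limit and the covariance of $(W,Z)$ converges. Then $(W,Z)$ has a Gaussian limit $(W_*,Z_*)$. The variables $V_*,A_*,H_*$ are independent and nondegenerate, and $W_*-Z_*$ is independent of $Z_*$.

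*Step 1: reduction to the limit.* Let $\phi:\mathbb R^2\to[1/M,M]$ be continuous, and let $d\Pi\propto\phi(A,H)\,d\nu$. This prior is permitted for large $n$. Its posterior mean differs from that of $\nu$ by $\operatorname{Cov}_\nu(\theta,\phi|Y)/E_\nu[\phi|Y]$, whose squared norm is at most $M^4\|\Sigma^\nu\|_{\rm op}$. Hence

$$
E_\nu|T-T^\nu|\le3M^4\sup_y\|\Sigma^\nu(y)\|_{\rm op}=o(s_n),
$$

and we may replace $(T-c_n)/s_n$ by $V+A$.

By (3), $\mathcal L(V|\theta)\Rightarrow N(0,1)$ in probability. For the posterior law, we have

$$
E_\Pi[k(V+A)|Y]=\frac{E_\nu[k(V+A)\phi(A,H)|Y]}{E_\nu[\phi(A,H)|Y]} .
$$

By (3), this differs by $o_P(1)$ from the same ratio for $W_*$ given $Z_*=z$, evaluated at $z=Z$. The error is uniform over the test functions $k$ defining $d_{\rm BL}$, because $Z$ is tight and the integrands are bounded and locally equicontinuous. The limiting ratios are also equicontinuous in $z$. It follows that

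$$
\limsup\delta_n^*\le\delta(\phi):=E^\phi\Big[d_{\rm BL}\big(\mathcal L^\phi(V_*+A_*|Z_*),N(0,1)\big)+\min(|A_*|,2)\Big], \tag{10}
$$

where the superscript means that the limit law is reweighted by $\phi(A_*,H_*)$ and normalized.

The bound (10) extends to every positive continuous $\phi$ with $E\phi(A_*,H_*)<\infty$. Indeed, truncating $\phi$ to $[1/M,M]$ and letting $M\to\infty$ gives convergence of the joint laws in variation, and hence of the conditional laws in mean variation.

*Step 2: choice of the weight.* Take $L^2\ge\operatorname{Var}H_*$. Let $\phi$ be the density ratio that changes the law of $(A_*,H_*)$ to $N(0,L^{-2})\otimes N(0,L^2)$. The reweighted joint law is again Gaussian, with $V_*\sim N(0,1)$.

Let $\ell$ be a linear form in $Z_*$ with variance one before reweighting. Write

$$
\ell=a_1V_*+a_2A_*+a_3H_*+\ell',
$$

with $\ell'$ independent of $W_*$. Since $\ell$ is a function of $Z_*$, the choice of $c_0$ and condition (c) give

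$$
a_2^2\operatorname{Var}A_*\le1-c_0,\qquad|a_1-a_3\operatorname{Var}H_*|\le\eta .
$$

After reweighting, $\ell$ still has covariance $a_1$ with $V_*$, and its variance is at least $\max(c_0,a_3^2L^2)$. The multiple correlation of $V_*$ with $Z_*$ is therefore at most

$$
\rho=L^{-1}\operatorname{Var}H_*+\eta/\sqrt{c_0},
$$

where $\operatorname{Var}H_*$ is the variance before reweighting. Thus $V_*$ is within $2\rho$ in $L^1$ of a standard normal variable independent of $Z_*$, and $\delta(\phi)\le2\rho+2/L$. Let $L\to\infty$ and then $\eta\to0$. □

### *A block whose loss is observable*

The next prior mixes a random code at capacity with the uniform distribution from which its words were drawn. The codeword is either recovered or entirely lost, and the data show which has happened.

**Lemma 7.** *Let $\beta\to0$ and $\lambda=\beta^2d\to\infty$. There are priors $\mu$ on $\mathbb R^d$, mixtures of the laws $N(x,\beta^2I)$ over $x\in\{\pm\beta\}^d$, and indicators $B=B(Y)$ with the following properties. With $\bar B=E[B|\theta]$, we have $EB\to1/4$, $E\bar B^2\to1/8$, and*

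$$
T^\mu/\lambda-(2-B)\to0,\qquad E[\bar B|Y]-(1+2B)/6\to0\qquad\text{in }L^2 .
$$

*Moreover $\sup_y\|\Sigma^\mu(y)\|_{\rm op}\le\lambda+\beta^2$.*

*Proof.* Write $\theta=x+\beta\zeta$ with $\zeta$ standard normal, and put $v=1+\beta^2$. Let $P_0$ refer to $x$ uniform on the cube, and let $q_0$ be the density of $Y$ under $P_0$. The ratio $R(x,y)$ of the $N(x,vI)$ density to $q_0$ satisfies

$$
\log R(x,y)=\sum_k\{x_ky_k/v-\log\cosh(\beta y_k/v)\}.
$$

Put $\iota=\log R(x,Y)$, $I_0=E_0\iota\ge0$, $M=\lceil e^{I_0}\rceil$ and $a=\lambda^{1/4}$. The log cosh terms have total variance $O(d\beta^4)=o(\lambda)$, so

$$
\iota-\log M=\langle x,\epsilon\rangle+o_P(\sqrt\lambda). \tag{11}
$$

Given $Y$, the $k$th term of $\iota$ has mean $z\tanh z-\log\cosh z\in[0,z^2]$, where $z=\beta Y_k/v$. Thus $\operatorname{Var}E_0[\iota|Y]=o(\lambda)$. The argument for (3), applied to the independent pairs $(x_k,Y_k)$, gives

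$$
P_0(\iota\le\log M\pm a\,|\,Y)\to1/2\quad\text{in probability.} \tag{12}
$$

Draw a code $x^1,\dots,x^M$ independently and uniformly from the cube. Given the code, define $\mu$ using a fair coin $\omega$. If $\omega=0$, take $x$ uniform on the cube. If $\omega=1$, take $x=x^J$ with $J$ uniform on $\{1,\dots,M\}$. Set

$$
R_j=R(x^j,Y),\qquad\ell=M^{-1}\sum R_j,\qquad\xi=M^{-1}\sum R_jx^j,\qquad B=1\{\ell>1\}.
$$

The posterior means of $\omega$ and $x$ are

$$
\hat\omega=\frac{\ell}{1+\ell},\qquad\hat x=\frac{\hat x_0+\xi}{1+\ell},
$$

where $\hat x_0=E_0[x|Y]$ satisfies $\|\hat x_0\|\le\beta^2\|Y\|=o_P(\sqrt\lambda)$. For now, probabilities include the random code.

*The case $\omega=0$.* Here $Y$ is independent of the code, and $E[R_1k(x^1,Y)|Y]=E_0[k(x,Y)|Y]$ for bounded $k$. Split the words into three groups.

By Markov's inequality and a union bound, the probability that some $R_j$ exceeds $Me^a$ is at most $e^{-a}$. By (12), the words with $Me^{-a}<R_j\le Me^a$ contribute $o_P(1)$ to $\ell$, and hence $o_P(\sqrt\lambda)$ to $\xi$.

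Now consider the words with $R_j\le Me^{-a}$. Given $Y$, their contribution to $\ell$ has mean $1/2+o_P(1)$ and variance at most $e^{-a}$. Their contribution to $\xi$ has total variance at most $\lambda e^{-a}$ and mean $E_0[x1\{\iota\le\log M-a\}|Y]$. This mean has norm at most $\|\hat x_0\|+\beta$, because $\operatorname{Cov}_0(x|Y)\preceq\beta^2I$. We conclude that

$$
\ell=1/2+o_P(1),\qquad\|\hat x\|=o_P(\sqrt\lambda). \tag{13}
$$

In particular $B=0$ with probability tending to one.

*The case $\omega=1$.* The joint law of the code and $Y$ has density $\ell$ with respect to their law in the previous case. So (13) remains true on $\{B=0\}$, and

$$
P(B=0|\omega=1)=E[\ell1\{\ell\le1\}|\omega=0]\to1/2.
$$

The event $\mathcal E=\{\iota>\log M+a\}$ implies $B=1$, and by (11) its probability tends to $1/2$. Hence $\{B=1\}$, $\mathcal E$ and $\{\langle x,\epsilon\rangle>0\}$ agree up to events of vanishing probability.

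On $\mathcal E$, the posterior odds against the true value of $(\omega,J)$ are at most $e^{-a}(1+M^{-1}\sum_{j\ne J}R_j)$. The other words are independent of $Y$, so this bound has mean at most $2e^{-a}$. Thus on $\mathcal E$ we have $\hat\omega=1+o_P(1)$ and $\|\hat x-x\|=o_P(\sqrt\lambda)$.

*Conclusion.* Combining the two cases, each of the bounded variables

$$
B-\omega1\{\langle x,\epsilon\rangle>0\},\qquad\hat\omega-(1+2B)/3,\qquad\|x-\hat x\|^2/\lambda-(1-B)
$$

tends to zero in $L^2$. Fix a code for which the sum of their mean squares is at most its average over codes.

Conditioning the first variable on $(\theta,x,\omega)$ gives $\bar B-\omega/2\to0$ in $L^2$. This and the second variable prove the assertions about $EB$, $E\bar B^2$ and $E[\bar B|Y]$. Finally,

$$
\theta-\hat\theta=(x-\hat x)/v+(\beta/\sqrt v)\,Z',
$$

with $Z'$ standard normal and independent of $(x,Y)$. This gives the covariance bound and shows that $T^\mu/\lambda-\|x-\hat x\|^2/\lambda\to1$ in $L^2$. □

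*Proof of Theorem 5.* We may decrease $K_n$, so assume $K_n\le p^{3/4}$. Put $r=K_n/\sqrt p$ and choose

$$
m=\lceil r^{1/2}\rceil,\qquad\beta=r^{-1/8},\qquad d=\big\lceil\beta^{-2}\sqrt{8F_n/m}\,\big\rceil .
$$

Then $m\to\infty$, $\beta\to0$ and $\lambda=\beta^2d\to\infty$, while

$$
m\lambda^2\sim8F_n,\qquad\lambda=o(\sqrt p),\qquad md/\beta=O(r^{5/8}\sqrt p)=o(K_n). \tag{14}
$$

Among the coordinates counted in (9), select $m$ disjoint blocks of size $d$. Let $\nu$ give these blocks independent priors $\mu$, and keep $\gamma$ on the other coordinates. For a selected coordinate and large $n$, the ratio of the $N(\pm\beta,\beta^2)$ density to the $N(0,\tau_k^2)$ density is at most

$$
(\tau_k/\beta)\exp\{\beta^2/(2\tau_k^2-2\beta^2)\}\le e^{1/\beta}.
$$

By (14), $d\nu/d\gamma\le e^{K_n/2}$ for large $n$.

We check Lemma 6 with $s_n=\sqrt{D_n}$ and $c_n=E_\nu T^\nu=C_n+O(md)$. Define $V_1,A_1$ as in (1), using only the remaining Gaussian coordinates. Since $md=o(p)$, the variances in (2) change by $o(p)$. For the $m$ blocks, put

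$$
V_2=-\lambda\sum_{j=1}^m(B_j-\bar B_j),\qquad A_2=-\lambda\sum_{j=1}^m(\bar B_j-EB_j).
$$

Lemma 7 and (14) give

$$
\operatorname{Var}V_2\sim m\lambda^2/8\sim F_n,\qquad\operatorname{Var}A_2\sim m\lambda^2/16\sim F_n/2 .
$$

Up to errors that vanish in $L^2$, we have $E[B-\bar B|Y]=\frac23(B-\frac14)$ and $E[\bar B-EB|Y]=\frac13(B-\frac14)$. Centered errors from different blocks are independent. Hence both

$$
E[V_2-2A_2|Y]\qquad\text{and}\qquad T^\nu-c_n-(V_1+A_1+V_2+A_2)
$$

are $o(\lambda\sqrt m)=o(s_n)$ in $L^2$. Set

$$
V=(V_1+V_2)/s_n,\qquad A=(A_1+A_2)/s_n,\qquad H=(2A_2-A_1)/s_n .
$$

These are additive, since the sums of fourth moments are $O(1/p+1/m)$. By (2), $E[V-H|Y]\to0$ in $L^2$, and

$$
\operatorname{Var}V=\frac{(D_n-F_n)+F_n}{D_n}+o(1)\to1,\qquad
\operatorname{Cov}(A,H)=\frac{2\operatorname{Var}A_2-\operatorname{Var}A_1}{D_n}\to0 .
$$

By (9), the Gaussian coordinates alone keep $E\operatorname{Var}(A|Y)$ and $\operatorname{Var}H$ away from zero. Condition (b) holds because $\lambda=o(\sqrt p)$. Lemma 6, applied with $K_n/2$, now gives a prior $\Pi'$ with the two normal limits and $d\Pi'/d\gamma\le e^{K_n}$.

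To bound the density below, set $\Pi=(1-1/p)\Pi'+\gamma/p$. Then $|\log d\Pi/d\gamma|\le K_n$ for large $n$. The joint law of $(\theta,Y)$ changes by at most $1/p$ in variation, and the posterior weight of the added component has mean $1/p$. By Lemma 1 for $\Pi'$, the posterior mean changes by $O_P(\sqrt{K_n}/p)$. The loss therefore changes by $o_P(1)$, and both limits persist.

Finally, $\kappa(y)\le2K_n$ for every $y$. Lemma 1 gives $\sup_y\|\hat\theta(y)-wy\|^2\le8K_n+2=o(p)$. □

**Example.** Consider the wavelet ellipsoid $\sum2^{2j\alpha}\theta_{jk}^2\le C^2$ of [7, §2]. Pinsker's asymptotically minimax estimator [13] is the posterior mean for a Gaussian prior with $w_{jk}=(1-2^{j\alpha}/\mu_n)_+$, where $\mu_n\to\infty$. Let $j_*$ be the last level with positive weight, so that $p\asymp2^{j_*}$ coordinates have positive prior variance.

At level $j_*-1$ the weight lies between $1-2^{-\alpha}$ and $1-2^{-2\alpha}$, so (9) holds. Apply Theorem 5 to these $p$ coordinates and leave the others at zero. In noise units, Pinsker's estimator has maximum risk at least of order $p$, and the new posterior mean differs from it by $o(\sqrt p)$ uniformly in the data.

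The new posterior mean is therefore asymptotically minimax over the ellipsoid, with the exact constant. At the same time, the posterior and frequentist laws of its loss merge for $\theta$ drawn from the new prior.

## 4. Freedman's priors in white noise

Now take $p=\infty$, noise variance $1/n$, and prior variances $k^{-\alpha}$ with $\alpha>1$, as in [6]. In noise units,

$$
\tau_k^2=nk^{-\alpha},\qquad w_k=\{1+(k/N)^\alpha\}^{-1},\qquad N=n^{1/\alpha}.
$$

The effective dimension is $N$, so Sections 2 and 3 suggest a threshold of order $\sqrt N$. The true threshold is much lower, because the distant coordinates contribute to the loss while being almost invisible in the data.

**Theorem 8.** *Let $\gamma_n$ be this Gaussian prior.*

*(a) If $\mathrm{KL}(\Pi_n\|\gamma_n)=O(1)$, then $\liminf\Delta_n(\Pi_n)>0$.*

*(b) If $K_n\to\infty$, there are priors, with $|\log d\Pi_n/d\gamma_n|\le K_n$ for large $n$, under which both conditional laws of $(T-C_n)/\sqrt{D_n-F_n}$ converge weakly to $N(0,1)$ in probability.*

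*Proof.* For $i\ge1$, $j\ge0$ and $r\ge0$,

$$
\frac1N\sum_{k>rN}w_k^i(1-w_k)^j\to\int_r^\infty\frac{x^{\alpha j}\,dx}{(1+x^\alpha)^{i+j}}, \tag{15}
$$

and the integral is of order $r^{1-i\alpha}$ as $r\to\infty$. Put $s_n^2=D_n-F_n\asymp N$, $V=V_1/s_n$ and $A=A_1/s_n$. These are additive under $\gamma$.

(a) Take $Q=C_n/s_n+E_\gamma[A|Y]$. Under $\gamma$, (2) and (15) give

$$
\operatorname{Cov}(V,Q-\bar Q)=-\operatorname{Var}Q\to-b<0 .
$$

The variance of $Q-\bar Q$ also converges, by (15). Applying (3) to $(V,Q-\bar Q)$ given $\theta$ proves (4) for $T^\gamma/s_n$ under $\gamma$. Also $T^\gamma/s_n-\bar Q=O_P(1)$.

Bounded relative entropy implies contiguity, so both statements hold under $\Pi_n$. Lemma 1 gives $T-T^\gamma=O_P(1)=o_P(s_n)$, and Lemma 3 applies.

(b) Conditions (a) and (b) of Lemma 6 hold for $\nu=\gamma$, by (15) and $\|\Sigma^\gamma\|_{\rm op}\le1$. For $r>0$, let $A^{(r)}$ be the part of $A$ coming from $k>rN$. Put

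$$
\rho=\operatorname{Var}A/\operatorname{Var}A^{(r)},\qquad H=\rho A^{(r)}-A .
$$

Then $\operatorname{Cov}(A,H)=0$, and $\operatorname{Var}H=(\rho-1)\operatorname{Var}A$ has a positive limit. By (2), $E[V-H|Y]=-\rho E[A^{(r)}|Y]$. Its variance is

$$
2\rho^2s_n^{-2}\sum_{k>rN}w_k^4(1-w_k)^2 .
$$

By (15), the limit of this expression is of order $r^{2(2\alpha-1)}r^{1-4\alpha}=1/r$ as $r\to\infty$. This verifies condition (c). □

**Remark.** The priors in Theorems 5 and 8(b) depend on $n$, as do the Gaussian priors of the growing model and of Pinsker's theorem. We do not claim that a single prior works for all $n$. The constructions show what is attainable and are not proposed for computation.

## 5. Related work

The closest results are those of Cox [5], Freedman [6] and Johnstone [7, §3], all for Gaussian priors. The decomposition (1) is taken from [6, 7]. Leahu [9] studies Gaussian priors with diagonal covariance in white noise, and obtains positive results by undersmoothing. To our knowledge, Theorems 5 and 8(b) give the first priors for which the two laws of the squared error merge at typical parameters while squared bias remains a fixed fraction of the risk. We also know of no earlier lower bound over a full relative entropy neighborhood.

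Other positive results concern different regimes or different conclusions. Bontemps [2] proves posterior normality in Gaussian regression of growing dimension for sufficiently flat priors. Castillo and Nickl [4] work in norms weaker than $\ell_2$. Knapik, van der Vaart and van Zanten [8] and Szabó, van der Vaart and van Zanten [16] obtain conservative coverage of credible balls by undersmoothing or by inflating the radius. Coverage alone does not imply merging of the two laws.

Several tools are borrowed. The identity (8) is Stein's [15], and its use to derive a differential equation for a characteristic function follows Nualart and Ortiz-Latorre [12]. Lemma 4 rests on the sharp sector of analyticity in [10]. Lemma 7 uses Shannon's random coding argument and the normal approximation to the information density, for which see Polyanskiy, Poor and Verdú [14]. The limit $1/2$ in (13) is the analogue of the critical limit for the random energy model in Bovier, Kurkova and Löwe [3]. The jump of the Bayes error at the decoding threshold is the all-or-nothing phenomenon studied, for example, by Niles-Weed and Zadik [11].
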